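\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oh}{\overline{h}}
\newcommand{\og}{\overline{g}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\TW}{\mathrm{TW}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tin}{t_{\mathrm{in}}}
\newcommand{\eps}{\epsilon}
\begin{document}
\title{Functional Limit Theorems for Two Timescale Stochastic Approximation through Folds: Gaussian, Tracy--Widom and Gumbel Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known central limit theorems for two timescale stochastic approximation require the fast iterate to stay near a stable equilibrium. When the inner problem is nonconvex, the motion of the slow iterate can destroy this equilibrium at a fold, and the fast iterate then jumps to another one. We determine the fluctuations along such trajectories, in any dimension, with controlled Markov noise, and for every polynomial separation of the fast step size $a$ and the slow step size $b$. The rescaled slow iterate converges to a linear ordinary differential equation that receives an independent random kick at each fold. If $b\gg a^2$, the kicks are Gaussian and the scale is $a^{1/3}b^{1/6}$. If $b$ is proportional to $a^2$, they follow the Tracy--Widom law of random matrix theory, with a parameter $\beta$ proportional to $b/a^2$. If $b\ll a^2$, they are Gumbel. In each case the scale lies strictly between $\sqrt b$ and $\sqrt a$.
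\end{abstract}

\section{Introduction}

Robbins and Monro \cite{RM} proposed the recursion
\[
x_{k+1}=x_k+a(k)\big(h(x_k)+M_{k+1}\big)
\]
for finding a zero of a function $h$ that can only be observed with noise. Its iterates follow the o.d.e.\ $\dot x=h(x)$. A functional central limit theorem (FCLT) says that the error, divided by $\sqrt{a(k)}$, behaves like a linear diffusion. In the two timescale scheme of \cite{Borkar}, $h$ also depends on a second iterate $y_k$ with a smaller step size $b(k)$. The fast iterate tracks an equilibrium $\lambda(y_k)$, and the slow iterate follows an o.d.e.\ in which $x$ has been replaced by $\lambda(y)$.

Faizal and Borkar \cite{FB} asked how the slow iterate fluctuates around this o.d.e.\ when the latter need not converge to a point. They suggested that the fast noise sets the scale, so that the limit on the slow timescale is an o.d.e.\ and not a diffusion. Near a smooth stable equilibrium this does not happen: the scale is $\sqrt{b(k)}$ and the limit is a diffusion \cite{HLLZ}. Both papers assume that $\lambda(y)$ is unique and stable for every $y$.

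In this work we let the equilibrium disappear. This occurs in descent--ascent and bilevel methods with a nonconvex inner problem, where the tracked local minimum can merge with a saddle point. Such a \emph{fold} is the generic way in which a local minimum ends along a path of parameters. We show that the suggestion of \cite{FB} becomes correct here, on a new scale. To leading order, all the randomness of the slow iterate is created by the fast noise during the short passages through the folds, and an o.d.e.\ transports it in between. The outcome depends on the ratio $b/a^2$:
\begin{center}
\begin{tabular}{llll}
step sizes & the fast iterate jumps & scale of fluctuations & law of the kicks\\ \hline
$a^2\ll b\ll a$ & after the fold & $a^{1/3}b^{1/6}$ & Gaussian\\
$b\asymp a^2$ & on either side of it & $(b/a)^{2/3}$ & Tracy--Widom\\
$b\ll a^2$ & before the fold & $a^{2/3}\log^{-1/3}(a^2/b)$ & Gumbel
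\end{tabular}
\end{center}
The main step is Theorem \ref{thm:strong}, which couples the algorithm with independent Tracy--Widom variables, one for each fold. The functional limit theorem is Theorem \ref{thm:fclt}. We end with a descent--ascent scheme whose jump point has the same limit law as the largest eigenvalue of a Gaussian Hermitian matrix.

\subsection{Prior work}

Central limit theorems at a stable equilibrium were proved in \cite{KT} for linear schemes, in \cite{MP} for nonlinear ones and in \cite{HDE} with Markov noise. The functional version is in \cite{HLLZ}, which also reports an error in a derivation in \cite{FB}. We use the model of \cite{FB} but none of its results. Recent papers study how nonlinearity slows convergence \cite{SA} or creates bias \cite{LBG}, again with a stable fast equilibrium. We know of no earlier distributional limit theorem for stochastic approximation through a fold.

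Without noise, the passage through a fold is classical. The jump is delayed by an amount of order $\eps^{2/3}$, where $\eps$ is the ratio of the timescales, and the constant is a zero of the Airy function \cite{MR,KS}. For stochastic differential equations, Berglund and Gentz \cite{BG} found the critical noise level $\sqrt\eps$, which here reads $b\asymp a^2$, and proved concentration bounds on both sides of it; see also \cite{BGK}. The law of the jump point in scalar models has been studied in physics \cite{Kur,MS}.

Ram\'irez, Rider and Vir\'ag \cite{RRV} characterized the Tracy--Widom laws by the explosion of a Riccati diffusion. Allez and Dumaz \cite{AD} treated that explosion as an escape from a slowly changing well and obtained a Gumbel limit. The Gaussian limit appears in \cite{EPS}. For the scalar normal form driven by Brownian motion, the Tracy--Widom law follows from \cite{RRV} by reversing time. Our contribution is to prove that this law governs the full nonlinear algorithm, accurately enough to resolve its fluctuations, and to derive the resulting functional limits. The proofs borrow the Poisson equation method of \cite{BMP} and the elimination of the fast error used in \cite{KT,MP}.

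\subsection{Problem description}

Let $z_k=(x_k,y_k)\in\R^{d_1}\times\R^{d_2}$ satisfy
\begin{align}
x_{k+1}&=x_k+a(k)\big(h(z_k,Y_k)+M^f_{k+1}\big),\label{eq:x}\\
y_{k+1}&=y_k+b(k)\big(g(z_k,Y_k)+M^s_{k+1}\big).\label{eq:y}
\end{align}
The Markov noise $Y_k$ lives in a finite set and moves according to a matrix $P_{z_k}$ with stationary law $\pi_{z_k}$. For a function $\psi(z,i)$ we write $\overline\psi(z)=\sum_i\pi_z(i)\psi(z,i)$. The limiting dynamics is the reduced system
\begin{equation}\label{eq:red}
0=\oh(x,y),\qquad \dot y=\og(x,y),
\end{equation}
supplemented by a jump of $x$ at each fold. We start the algorithm at a large index $n$ and compare it with such a trajectory over a window of slow time $[0,T]$.

\subsection{Technical assumptions}

\begin{enumerate}[label=(A\arabic*)]
\item $a(k)=a_0(k+1)^{-\alpha}$ and $b(k)=b_0(k+1)^{-\gamma\alpha}$, where $a_0,b_0,\alpha>0$, $\gamma>1$ and $\gamma\alpha\le1$.

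\item $h$, $g$ and $P_z$ are $C^\infty$ in $z$ and bounded, with bounded derivatives. The $P_z$ lie in a compact set of irreducible stochastic matrices.

\item Let $M_k=(M^f_k,M^s_k)$ and let $\mathcal F_k$ be the history up to step $k$. Then
\begin{gather*}
\mathbb P(Y_{k+1}=i\mid\mathcal F_k)=P_{z_k}(Y_k,i),\qquad E[M_{k+1}\mid\mathcal F_k,Y_{k+1}]=0,\\
E[M^f_{k+1}(M^f_{k+1})^\top\mid\mathcal F_k]=Q_f(z_k),
\end{gather*}
with $Q_f$ Lipschitz. Each conditional moment of $|M_{k+1}|$ is bounded by a constant.

\item\label{A:traj} There are times $0=T_0<T_1<\dots<T_J<T_{J+1}=T$ and a right-continuous path $\bar z=(\bar x,\bar y)$ on $[0,T]$ with left limits. It solves \eqref{eq:red} on each interval $[T_{j-1},T_j)$, and $\nabla_x\oh(\bar z(s))$ is Hurwitz for all $s\in[0,T]$. The path $\bar y$ is continuous, and $\bar x$ jumps only at $T_1,\dots,T_J$.

\item\label{A:fold} For $1\le j\le J$, the left limit $z_j^*=(x_j^*,y_j^*)=\bar z(T_j-)$ is a nondegenerate fold. That is, $\nabla_x\oh(z_j^*)$ has a simple eigenvalue $0$, its other eigenvalues have negative real parts, and its left and right null vectors $p_j,q_j$ can be normalized so that
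\[
p_j\cdot q_j=1,\qquad \tfrac12\,p_j\cdot\nabla_x^2\oh(z_j^*)[q_j,q_j]=1 .
\]
Moreover $\kappa_j:=\nu_j\cdot\og(z_j^*)>0$, where $\nu_j:=\nabla_y\oh(z_j^*)^\top p_j$.

\item\label{A:jump} The jump follows the fast o.d.e.\ $\dot x=\oh(x,y_j^*)$. Precisely, for some $\eta>0$ all points $x_j^*+u(q_j+v)$ with $0<u\le\eta$ and $|v|\le\eta$ are attracted to $\bar x(T_j)$.

\item The noise excites the critical direction: $\sigma_j^2:=p_j^\top\overline\Sigma(z_j^*)p_j>0$, with $\Sigma$ defined in \eqref{eq:xi} below.
\end{enumerate}

\begin{remark}
Square summability of $a(k)$ is not assumed. It would force $\gamma<2$. The step sizes exhibited in \cite{FB} have $3/2<\gamma<2$. The slow iterate may be free of noise.
\end{remark}

\begin{remark}\label{rem:local}
The proofs keep the iterates in a fixed ball with probability tending to one. The global bounds can therefore be replaced by local ones, by modifying the scheme outside a larger ball. Loss of stability through a Hopf bifurcation is not covered.
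\end{remark}

\subsection{Notation}

The algorithm starts at index $n$ with $y_n=\bar y(0)$. The initial $x_n$ lies in a fixed compact subset of the basin of $\bar x(0)$ for $\dot x=\oh(x,\bar y(0))$. Put
\[
a=a(n),\qquad b=b(n),\qquad \eps=b/a,\qquad t_k=\sum_{i=n}^{k-1}a(i),\qquad s_k=\sum_{i=n}^{k-1}b(i).
\]
Let $z(t)$ and $s(t)$ interpolate $z_k$ and $s_k$ linearly between the fast times $t_k$, and let $\eps(t)=ds/dt$. Let $z^\circ(t)$ solve the noiseless system
\[
\dot x=\oh(z),\qquad \dot y=\eps(t)\og(z),\qquad z^\circ(0)=z_n .
\]
When $y(t)$ and $y^\circ(t)$ are regarded as functions of slow time, we write $\tilde y^n(s)$ and $\tilde y^{\circ,n}(s)$.

For a bounded Lipschitz $\psi(z,i)$, let $V_\psi$ be a bounded Lipschitz solution of the Poisson equation $V_\psi-P_zV_\psi=\psi-\overline\psi$. Put $\zeta^\psi_{k+1}=V_\psi(z_k,Y_{k+1})-P_{z_k}V_\psi(z_k,Y_k)$. The effective fast noise and its covariance are
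\begin{equation}\label{eq:xi}
\xi_{k+1}=M^f_{k+1}+\zeta^h_{k+1},\qquad \Sigma(z_k,Y_k)=E[\xi_{k+1}\xi_{k+1}^\top\mid\mathcal F_k].
\end{equation}
The function $\Sigma$ is bounded and Lipschitz.

Let $a_j,b_j$ be the step sizes at the first index with $s_k\ge T_j$, for $1\le j\le J$, and set
\[
\eps_j=\frac{b_j}{a_j},\qquad \beta_j=\frac{4\kappa_j b_j}{\sigma_j^2a_j^2},\qquad c_j=\lim_{n\to\infty}\frac{a_j}{a}.
\]
Thus $c_j=1$ if $\gamma\alpha<1$, and $c_j=e^{-\alpha T_j/b_0}$ if $\gamma\alpha=1$. Fix a sufficiently small $r_1>0$. The $j$th \emph{jump index} $k_j$ is the first $k$ with $s_k\ge T_j-r_1$ and $p_j\cdot(x_k-x_j^*)\ge r_1$, or the last index of the window if there is none.

Finally, let $g_j^\pm=\og(\bar z(T_j\pm))$ and
\[
\mathcal J=\nabla_y\og-\nabla_x\og\,(\nabla_x\oh)^{-1}\nabla_y\oh .
\]
For $\vartheta\in\R^J$, let $\cW[\vartheta]$ be the path $w$ with $w(0)=0$ and
\begin{equation}\label{eq:W}
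\dot w=\mathcal J(\bar z(s))\,w\quad(s\ne T_j),\qquad
w(T_j)=w(T_j-)+(g_j^--g_j^+)\Big(\vartheta_j-\frac{\nu_j\cdot w(T_j-)}{\kappa_j}\Big).
\end{equation}
The singularity of $\mathcal J$ at $T_j-$ is integrable by Lemma \ref{lem:geom}. The map $\cW$ is linear. It gives the first order effect of delaying the $j$th jump by $\vartheta_j$ after the fold is reached.

\subsection{Main results}

We first state the facts that we need from random matrix theory. Let $B$ be a standard Brownian motion, and let $\Lambda_\beta$ be the least Dirichlet eigenvalue of the stochastic Airy operator
\[
-\frac{d^2}{dx^2}+x+\frac{2}{\sqrt\beta}B'(x),\qquad x>0.
\]
The Tracy--Widom variable is $\TW_\beta=-\Lambda_\beta$. For $\beta=1,2$ it has the classical GOE and GUE laws.

\begin{theorem}[\cite{RRV} for (a), (b); \cite{AD} for (c)]\label{thm:known}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\mathbb P(\Lambda_\beta>\lambda)$ is the probability that the solution of $dX=(x-X^2)\,dx+2\beta^{-1/2}dB$, started from $+\infty$ at $x=-\lambda$, never reaches $-\infty$.
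\item Almost surely, the form $f\mapsto\int f^2dB$ is bounded by a constant times $\int(f'^2+(1+x)f^2)\,dx$ on the Dirichlet form domain.
\item As $\beta\downarrow0$,
\[
2\Big(3\log\frac1\beta\Big)^{1/3}\Big[\Big(\frac\beta4\Big)^{2/3}\TW_\beta-\Big(\frac38\log\frac1{\pi\beta}\Big)^{2/3}\Big]
\]
converges in law to a Gumbel variable, with distribution function $\exp(-e^{-x})$.
\end{enumerate}
\end{theorem}

Let $-\omega=-2.338\ldots$ be the largest zero of $\Ai$. The normalized ground state of the noiseless operator is $f_0(x)=\Ai(x-\omega)/\Ai'(-\omega)$, with eigenvalue $\omega$. By (b), first order perturbation theory for forms \cite[Chapter VII, \S4]{Kato} applies to almost every path of $B$. It gives
\begin{equation}\label{eq:largebeta}
\tfrac12\sqrt\beta\,(\Lambda_\beta-\omega)\longrightarrow\int_0^\infty f_0^2\,dB\sim N\Big(0,\int_0^\infty f_0^4\Big)\qquad(\beta\to\infty).
\end{equation}

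Fix a compact set $I\subset[0,T]\setminus\{T_1,\dots,T_J\}$. We say that an event has \emph{overwhelming probability} if the probability of its complement tends to zero faster than every power of $a$.

\begin{theorem}\label{thm:strong}
Assume (A1)--(A7) and let $\iota>0$. For each large $n$, an extension of the probability space carries independent variables $\vartheta_1,\dots,\vartheta_J$ with
\[
\vartheta_j\overset{d}{=}-\kappa_j^{-1/3}\eps_j^{2/3}\,\TW_{\beta_j}
\]
such that, with overwhelming probability,
\[
\sup_{s\in I}\big|\tilde y^n(s)-\bar y(s)-\cW[\vartheta](s)\big|
+\max_{j}\big|\nu_j\cdot(y_{k_j}-y_j^*)-\kappa_j\vartheta_j\big|\le a^{-\iota}\Big(a+\frac ba\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:fclt}
Assume (A1)--(A7). In each case below, the displayed process converges in law in $C(I;\R^{d_2})$ to $\cW[G]$, where $G_1,\dots,G_J$ are independent.
\begin{enumerate}[label=(\roman*)]
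\item If $1<\gamma<2$:
\[
\frac{\tilde y^n-\tilde y^{\circ,n}}{a^{1/3}b^{1/6}},\qquad
G_j\sim N\Big(0,\ c_j^{(2+\gamma)/3}\kappa_j^{-5/3}\sigma_j^2\int_0^\infty f_0^4\Big).
\]
\item If $\gamma=2$, so that $\beta_j=4\kappa_jb_0/(\sigma_j^2a_0^2)$ does not depend on $n$:
\[
\frac{\tilde y^n-\bar y}{(b/a)^{2/3}},\qquad G_j\overset d=-c_j^{2/3}\kappa_j^{-1/3}\,\TW_{\beta_j}.
\]
\item If $\gamma>2$, with $\bar\vartheta_j=-\kappa_j^{-1}\big(\frac38\sigma_j^2a_j\log\frac1{\pi\beta_j}\big)^{2/3}$:
\[
\frac{\tilde y^n-\bar y-\cW[\bar\vartheta]}{a^{2/3}\log^{-1/3}(a^2/b)},\qquad
G_j\overset d=-\frac{(c_j\sigma_j^2)^{2/3}}{2\cdot3^{1/3}\kappa_j}\times\text{Gumbel}.
\]
\end{enumerate}
\end{theorem}

If $g_j^+\ne g_j^-$, the limit is random on $(T_j,T_{j+1})$. On that interval, no deterministic centering makes the fluctuations tight on the scale $\sqrt b$. The noise enters the limit only through the numbers $\sigma_j$.

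\section{Proofs}

This section proves Theorem \ref{thm:strong}, and Theorem \ref{thm:fclt} for $\gamma>8/5$.

\subsection{Preliminaries}

The letters $K,c$ denote positive constants independent of $n$, and $n$ is large. Put
\[
L=a^{-\iota},\qquad \delta=a+\eps,\qquad r=L^{10}\delta^{1/3},\qquad R=Lr .
\]
We take $\iota$ so small that each power of $L$ below is negligible against each positive power of $\delta$ with which it is compared. We shall prove Theorem \ref{thm:strong} with the error $KR^3=KL^{33}\delta$. This suffices because $\iota$ is arbitrarily small.

Note that $\sqrt b=\sqrt{a\eps}\le\delta$. By (A1), within the window both $a(k)/a(l)$ and $b(k)/b(l)$ equal $1+O(|s_k-s_l|)$. The function $\eps(t)$ is monotone and comparable to $\eps$.

\subsubsection{Decomposition of the noise}

The Poisson equation and the bound $|a(k+1)-a(k)|\le Ka^2$ give
\begin{multline}\label{eq:poisson}
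a(k)(\psi-\overline\psi)(z_k,Y_k)=a(k)\zeta^\psi_{k+1}+a(k)V_\psi(z_k,Y_k)\\
-a(k+1)V_\psi(z_{k+1},Y_{k+1})+O\big(a^2(1+|M_{k+1}|)\big).
\end{multline}
The window contains $O(1/b)$ indices. Apply Burkholder's inequality with a high moment and take a union bound. With overwhelming probability, $|M_k|^2\le L$ throughout the window, and for all $k<l$ in it,
\begin{equation}\label{eq:sums}
\Big|\sum_{i=k}^{l-1}a(i)(\psi-\overline\psi)(z_i,Y_i)\Big|+\Big|\sum_{i=k}^{l-1}a(i)M_{i+1}\Big|
\le L\Big(\sqrt{a(t_l-t_k)}+a(t_l-t_k)\Big).
\end{equation}
We use this for finitely many $\psi$ and work on this event. The same holds for the future of any stopping time, conditionally on its past and uniformly in that past.

Define $N=(N^f,N^s)$ by $N(0)=0$ and
\begin{equation}\label{eq:path}
dx=\oh(z)\,dt+dN^f,\qquad dy=\eps(t)\big(\og(z)\,dt+dN^s\big).
\end{equation}
Then \eqref{eq:sums} yields
\begin{equation}\label{eq:N}
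|N(t)-N(t')|\le KL\Big(\sqrt{a(1+|t-t'|)}+a|t-t'|\Big).
\end{equation}
Integration by parts gives two consequences. First, $\int\eps(t)\,dN^s$ over any part of the window is $O(L(\sqrt b+a))$. Second, the response to $dN$ of a uniformly exponentially stable linear system with bounded coefficients is $O(L\sqrt a)$.

\subsubsection{The reduced system near a fold}

Fix a segment $[T_{j-1},T_j)$. We drop the index $j$ from $z^*,p,q,\nu,\kappa,\sigma,\beta$ and $g^\pm$. Let $(s',y')$ be within $Kr^2$ of $(T_{j-1},\bar y(T_{j-1}))$. Let $\check z$ solve \eqref{eq:red} on the same branch as $\bar z$, with $\check y(s')=y'$. Let $\check w$ solve the o.d.e.\ in \eqref{eq:W} from
\begin{equation}\label{eq:wcheck}
\check w(T_{j-1})=y'-\bar y(T_{j-1})-g_{j-1}^+(s'-T_{j-1}).
\end{equation}

\begin{lemma}\label{lem:geom}
We have $\check y=\bar y+\check w+O(r^4)$ on compact subsets of $[T_{j-1},T_j)$. For $j\le J$, the path $\check z$ reaches a fold at a time $\check T$, and
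\begin{equation}\label{eq:hit}
\check T-T_j=-\frac{\nu\cdot\check w(T_j-)}\kappa+O(r^4),\qquad
\check y(\check T)-y^*=\check w(T_j-)+g^-(\check T-T_j)+O(r^4).
\end{equation}
Put $m=\sqrt{\kappa(\check T-s)}$ and $A=\nabla_x\oh(\check z)$. Then $|\check x-x^*|\le K(m+r^2)$. For $m\ge r/2$ we have $p\cdot(\check x-x^*)=-m+O(m^2)$ and
\begin{equation}\label{eq:A}
\Big|\frac{d\check z}{ds}\Big|\le\frac Km,\qquad \|e^{tA}\|\le Ke^{-cmt}\ \ (t\ge0),\qquad \int_0^\infty\|Ae^{tA}\|\,dt\le K.
\end{equation}
On the last segment, the first assertion and \eqref{eq:A} hold up to time $T$, with $m\equiv1$.
\end{lemma}

The proof is in Appendix \ref{app:geom}. By \eqref{eq:A}, $\|A^{-1}\|+\|\mathcal J(\check z)\|\le K/m$. By \eqref{eq:hit}, $\nu\cdot(\check y(\check T)-y^*)=O(r^4)$.

\subsubsection{A Riccati equation with an unknown forcing}

Let $\mu(\theta)=\mu(0)+\kappa\eps_j\theta$, where $\mu(0)=-(1+o(1))r^2$. Let $W$ be a two-sided Brownian motion with variance parameter $\sigma^2a_j$. Let $\delta_1=KR^3$, which is $o(r^2)$.

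\begin{lemma}\label{lem:ric}
There are variables $Z^+,Z^-$, each distributed as $(\kappa\eps_j)^{2/3}\Lambda_\beta$, such that the following holds with overwhelming probability. For every measurable $E$ with $|E|\le\delta_1$, every solution of
\begin{equation}\label{eq:ric}
dU=(U^2+\mu+E)\,d\theta+dW,\qquad U(0)\in[-2r,-3r/4],
\end{equation}
stays above $-5r$ and explodes to $+\infty$ at a time $\zeta$ satisfying
\[
\mu(\zeta)\le r^2/2,\qquad Z^+-2\delta_1\le\mu(\zeta)\le Z^-+2\delta_1 .
\]
\end{lemma}

The proof is in Appendix \ref{app:ric}. The statement is pathwise, so $E$ need not be adapted.

\subsection{Broad overview of the proof of Theorem \ref{thm:strong}}

We treat one segment at a time, conditionally on the history up to the previous jump index, or up to $n$ for the first segment. Let $(s',y')$ be the slow time and the slow iterate at that index. The inductive hypothesis is that $(s',y')$ is within $Kr^2$ of $(T_{j-1},\bar y(T_{j-1}))$, and that $x$ lies in a fixed compact subset of the basin of $\bar x(T_{j-1})$.

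Section \ref{sec:approach} shows that the iterates follow $\check z$ until $m=r$. Section \ref{sec:reduce} finds a coordinate and a clock in which they then solve \eqref{eq:ric}. Section \ref{sec:jump} identifies the jump with the explosion, and Section \ref{sec:finish} joins the segments.

\subsection{Approaching the fold}\label{sec:approach}

During the first $2L$ units of fast time, $|y-y'|\le KL\eps$. By \eqref{eq:N} and Gronwall's inequality, $x$ enters any prescribed neighborhood of $\bar x(T_{j-1})$ in bounded time. There the linearization is Hurwitz, and variation of constants gives
\begin{equation}\label{eq:layer}
|x-\check x(s')|\le KL(\sqrt a+\eps)\quad\text{when the elapsed fast time is in }[L/2,2L].
\end{equation}
The term $\sqrt a$ is absent if $N=0$. Let $t_0$ be the moment when the elapsed time is $L$.

Let $A,B,C,D$ denote $\nabla_x\oh,\nabla_y\oh,\nabla_x\og,\nabla_y\og$ along $\check z$. Let $\Phi$ be the propagator of $\dot w=\eps(t)\mathcal J(\check z)w$. It is bounded, since $\int ds/m\le K$.

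\begin{lemma}\label{lem:lin}
On an interval $[t_0,t]$ where $m\ge r/2$, suppose that
\[
de=(Ae+Bw+E^f)\,dt+dN^f,\qquad dw=\eps(t)\big[(Ce+Dw+E^s)\,dt+dN^s\big],
\]
with $|E^f|+|E^s|\le\rho/m$ for a number $\rho$. With suprema taken over $[t_0,t]$,
\begin{align}
|e(t)|&\le K\Big(|e(t_0)|+L\sqrt{\frac a{m(t)}}+\frac\rho{m(t)^2}+\frac{\sup|w|}{m(t)}\Big),\label{eq:lin1}\\
|w(t)-\Phi(t,t_0)w(t_0)|&\le K\log(1/a)\Big(\rho+L(\sqrt b+a)+\eps\sup\frac{|e|}m\Big).\label{eq:lin2}
\end{align}
\end{lemma}

\begin{proof}
Consider a subinterval of length $K_1/m$, where $K_1$ is a large constant. Since $\eps=o(m^3)$, the value of $m$ changes on it by a factor $1+o(1)$, and $A$ changes by $O(\eps/m^2)=o(m)$. Freeze $A$ at the left endpoint and apply variation of constants. By \eqref{eq:N}, \eqref{eq:A} and integration by parts, the noise contributes $O(L\sqrt{a/m})$. The terms $Bw+E^f$ contribute $O(\sup|w|/m+\rho/m^2)$. The initial value is multiplied by at most $K$ within the subinterval, and by at most $1/2$ at its end. Iterating over subintervals gives \eqref{eq:lin1}, because $m$ is nonincreasing.

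Next, solve the first equation for $e\,dt$ and substitute in the second. With $\Gamma=\eps(t)CA^{-1}$,
\[
dw=\eps(t)\mathcal Jw\,dt+\Gamma\,(de-dN^f-E^fdt)+\eps(t)(E^sdt+dN^s).
\]
We have $m\|\Gamma\|\le K\eps$ and $\|d\Gamma\|\le K\eps m^{-3}ds+Km^{-1}|d\eps|$. Since $\int m^{-2}ds\le K\log(1/a)$, integration by parts gives, for any absolutely continuous $F$,
\[
\Big|\int_{t_0}^t\Gamma\,dF\Big|\le K\eps\log(1/a)\sup\frac{|F|}m .
\]
Apply this to $F=e$ and to $F=N^f(\cdot)-N^f(t)$. In the second case $t-t'\le Km(t')^2/\eps$, so \eqref{eq:N} gives $\eps|F|/m\le KL(\sqrt b+a)$. The terms with $E^f,E^s$ integrate to $O(\rho\log(1/a))$, and the term with $N^s$ was bounded after \eqref{eq:N}. Gronwall's inequality now gives \eqref{eq:lin2}.
\end{proof}

Take $(e,w)=z-\check z$. We claim that, as long as $m\ge r/2$,
\begin{equation}\label{eq:track}
|x-\check x|\le L^2\sqrt{\delta/m},\qquad |y-\check y|\le L^5\delta .
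\end{equation}
While \eqref{eq:track} holds, the Taylor remainders and $d\check x/dt=O(\eps/m)$ are at most $KL^4\delta/m$. Apply Lemma \ref{lem:lin} with $\rho=KL^4\delta$, using \eqref{eq:layer} and $\sqrt{\delta/m^3}\le KL^{-15}$. It gives $|e|\le KL\sqrt{\delta/m}$ and $|w|\le KL^4\delta\log(1/a)$. These bounds are strictly better than \eqref{eq:track}, so the claim follows by continuity.

\subsection{Reduction to a scalar diffusion}\label{sec:reduce}

Let $k_{\mathrm{in}}$ be the first index with $m\le r$, and let $\tin,s_{\mathrm{in}}$ be its fast and slow times. These are deterministic under our conditioning. Write
\[
x=x^*+uq+v,\quad p\cdot v=0,\qquad \varrho(t)=\max\Big(R,\sup_{[\tin,t]}|u|\Big).
\]
By \eqref{eq:track} and Lemma \ref{lem:geom}, $u(\tin)=-(1+o(1))r$. In this subsection we consider times $t\ge\tin$ with
\begin{equation}\label{eq:range}
\varrho(t)\le4r_1,\qquad \kappa(s(t)-\check T)\le r^2 .
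\end{equation}
For such times $|y-y^*|\le Kr^2$.

Let $A_0$ be the restriction of $\nabla_x\oh(z^*)$ to $\{p\cdot v=0\}$. It is Hurwitz, and the $v$-component of $\oh$ is $A_0v+O(|x-x^*|^2+r^2)$. Start variation of constants at $\tin-L$, noting that $|x-x^*|\le Kr$ on $[\tin-L,\tin]$. For small $r_1$ we get
\begin{equation}\label{eq:v}
|v|\le K(\varrho^2+L\sqrt a),\qquad\text{hence}\qquad |v|^2\le K\varrho^3,
\end{equation}
with $K$ independent of $r_1$. In particular $\og(z)=g^-+O(\varrho)$. Together with \eqref{eq:path} and \eqref{eq:track}, this gives
\begin{equation}\label{eq:yin}
y(t)=\check y(\check T)+g^-(s(t)-\check T)+O\Big(r^3+\eps\int_{\tin}^t\varrho\Big).
\end{equation}

Taylor's formula gives, for a constant vector $d$,
\[
p\cdot\oh=u^2+u\,d\cdot v+\nu\cdot(y-y^*)+O(\varrho^3).
\]
The mixed term is too large to neglect, so we remove it. Let $\phi$ be a smooth compactly supported function of $x$ equal to $u-u\,d\cdot A_0^{-1}v$ near $x^*$. Then
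\begin{equation}\label{eq:nf}
\nabla\phi\cdot\oh=u^2+\nu\cdot(y-y^*)+O(\varrho^3),\qquad \nabla\phi=p+O(\varrho).
\end{equation}
Put $\tilde u_k=\phi(x_k)+a(k)\nabla\phi(x_k)\cdot V_h(z_k,Y_k)$, so that $\tilde u_k=u(t_k)+O(\varrho^2)$. By Taylor's formula, the Poisson equation and \eqref{eq:nf},
\begin{equation}\label{eq:step}
\tilde u_{k+1}-\tilde u_k=a(k)\big[\tilde u_k^2+\nu\cdot(y_k-y^*)+O(\varrho^3)\big]+a(k)\nabla\phi(x_k)\cdot\xi_{k+1}.
\end{equation}
Here the second order terms are $O(La^2)$, and $La\le R^3$.

We now use Skorokhod's embedding \cite[Theorem A.1]{HH}. At each step, embed the conditional law of the last term of \eqref{eq:step}. Then draw the rest of the step from its conditional law given that term. This realizes the algorithm, with its law unchanged, together with a Brownian motion $W$ of variance parameter $\sigma^2a_j$ and nondecreasing times $\theta_k$ such that $\theta_{k_{\mathrm{in}}}=0$ and
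\[
W(\theta_{k+1})-W(\theta_k)=a(k)\nabla\phi(x_k)\cdot\xi_{k+1}.
\]
The increment $\theta_{k+1}-\theta_k$ has conditional $l$th moment $O(a^l)$ for every $l$. Its conditional mean is
\[
\frac{a(k)^2}{\sigma^2a_j}\,\nabla\phi(x_k)^\top\Sigma(z_k,Y_k)\nabla\phi(x_k).
\]
With overwhelming probability,
\begin{equation}\label{eq:BM}
|W(\theta)-W(\theta')|\le L\sqrt{a(a+|\theta-\theta'|)}\qquad(0\le\theta,\theta'\le1/\eps).
\end{equation}

Cut the indices into consecutive blocks of fast length $\Delta t\in[a^{1/3},2a^{1/3}]$. Apply Burkholder's inequality to the centered increments of $\theta_k$, and \eqref{eq:sums} to $\psi=\nabla\phi^\top\Sigma\nabla\phi$. We have $\overline\psi=\sigma^2+O(\varrho)$ and $a(k)/a_j=1+O(r^2)$. Therefore, with overwhelming probability, every block satisfies
\begin{equation}\label{eq:clock}
\Delta\theta/\Delta t=1+O(\varrho+La^{1/3})=1+O(\varrho).
\end{equation}
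Set $\mu(\theta)=\kappa(s_{\mathrm{in}}-\check T+\eps_j\theta)$. Summing \eqref{eq:clock} and using \eqref{eq:yin}, we find
\begin{equation}\label{eq:mu}
|\kappa(s_k-\check T)-\mu(\theta_k)|+|\nu\cdot(y_k-y^*)-\mu(\theta_k)|\le K\Big(r^3+\eps\int_{\tin}^{t_k}\varrho\Big)\le K\varrho^3 .
\end{equation}

Define a continuous path $\tilde u(\theta)$ by requiring that $\tilde u(\theta_k)=\tilde u_k$ at block endpoints and that $\tilde u-W$ be affine on each block. By \eqref{eq:step} and \eqref{eq:BM}, both $\tilde u_k$ and $\tilde u(\theta)$ oscillate by at most $K(\varrho^2a^{1/3}+La^{2/3})\le K\varrho^2$ on a block. Their squares thus oscillate by $O(\varrho^3)$. Computing the slope of $\tilde u-W$ from \eqref{eq:step}, \eqref{eq:clock} and \eqref{eq:mu} gives
\begin{equation}\label{eq:scalar}
d\tilde u=\big(\tilde u^2+\mu(\theta)+O(\varrho^3)\big)\,d\theta+dW .
\end{equation}

\subsection{Characterizing the jump}\label{sec:jump}

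Let $\theta^\dagger$ be the first block endpoint at which $|u|\ge R$ or $\mu\ge\frac34r^2$. Until then $\varrho\le2R$ and \eqref{eq:range} holds. Let $U=\tilde u$ on $[0,\theta^\dagger]$, and continue $U$ by $dU=(U^2+\mu)\,d\theta+dW$. Lemma \ref{lem:ric} applies to $U$. Since $U\ge-5r$ and $\mu(\theta^\dagger)<\mu(\zeta)\le r^2/2$, we must have $u\ge R$ at $\theta^\dagger$.

After $\theta^\dagger$ the quadratic drift dominates. Suppose that $U$ or $\tilde u$ has the value $X\ge R/2$. Divide space by $X$ and multiply time by $X$. Then $\mu$ becomes $o(1)$, and so does the noise, by \eqref{eq:BM}. For $\tilde u$ there is a further drift $O(X)$, as long as $\varrho\le KX$. By Gronwall's inequality, the rescaled path is close to $1/(1-\tau)$ for $0\le\tau\le1/2$.

It follows that $U$ is multiplied by $2+o(1)$ in time $1/(2X)$. Summing these times,
\begin{equation}\label{eq:blow}
U(\theta)=\frac{1+o(1)}{\zeta-\theta}\qquad(\theta^\dagger\le\theta<\zeta).
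\end{equation}
Similarly, if $r_1$ is small, $\tilde u$ stays in $[X/2,3X]$ during such a step and is multiplied by at least $3/2$. Hence $\varrho\le K\tilde u$ persists, and $u$ reaches $r_1$ within time $K/X$. Each step adds $O(1)$ to $\int\varrho$, and there are $O(\log(1/a))$ steps.

We now compare the two paths. Their difference $\Delta=\tilde u-U$ satisfies
\[
\dot\Delta=(\tilde u+U)\Delta+O(\tilde u^3),\qquad \Delta(\theta^\dagger)=0.
\]
As long as $|\Delta|\le L^{-1/2}U$ and $\zeta-\theta\ge L^2$, \eqref{eq:blow} gives
\[
|\Delta(\theta)|\le K\int_{\theta^\dagger}^\theta\Big(\frac{\zeta-\theta'}{\zeta-\theta}\Big)^{2+o(1)}\frac{d\theta'}{(\zeta-\theta')^3}\le\frac L{(\zeta-\theta)^2}\le\frac{2U(\theta)}L .
\]
We used that the ratio in the integrand is at most $K/R$, and that $R^{-o(1)}\log(1/a)=o(L)$. By continuity the bound holds until $\theta=\zeta-L^2$, where $\tilde u=(1+o(1))L^{-2}$. Therefore $\theta_{k_j}=\zeta+O(L^2)$.

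Up to the jump,
\[
\eps\int\varrho\le K\big(Rr^2+\eps\log(1/a)\big)\le KR^3 .
\]
So \eqref{eq:mu} shows that \eqref{eq:range} has held throughout. Put $X_j=s_{k_j}-\check T$. From \eqref{eq:yin}, \eqref{eq:mu} and Lemma \ref{lem:ric},
\begin{equation}\label{eq:out}
|X_j|\le Kr^2,\qquad y_{k_j}=\check y(\check T)+g^-X_j+O(R^3),\qquad Z^+-KR^3\le\kappa X_j\le Z^-+KR^3 .
\end{equation}
At index $k_j$ we have $r_1\le u\le2r_1$ and $|v|\le Kr_1^2\le\eta r_1$. By \ref{A:jump}, $x_{k_j}$ lies in a fixed compact subset of the basin of $\bar x(T_j)$. Together with \eqref{eq:hit} and \eqref{eq:out}, this restores the inductive hypothesis.

\subsection{Completing the proofs}\label{sec:finish}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
Let $F$ be the distribution function of $\kappa^{-1/3}\eps_j^{2/3}\Lambda_\beta$. Let $F_X$ be the conditional distribution function of $X_j$ given the history at the start of the segment. If the inductive hypothesis fails there, set $X_j=0$. If it holds, \eqref{eq:out} gives, with $\delta_2=KR^3$,
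\[
F(x-\delta_2)-\varepsilon_n\le F_X(x)\le F(x+\delta_2)+\varepsilon_n\qquad(x\in\R),
\]
where $\varepsilon_n$ is deterministic and decays faster than every power of $a$. This statement concerns only the law of the algorithm, so we may return to its original probability space.

Using a fresh uniform variable $\mathsf U'$, define
\[
\mathsf U=F_X(X_j-)+\mathsf U'\big(F_X(X_j)-F_X(X_j-)\big),\qquad \vartheta_j=F^{-1}(\mathsf U).
\]
The variable $\mathsf U$ is uniform conditionally on the past. Hence the $\vartheta_j$ are independent and have the required laws. If $i\delta_2<X_j\le(i+1)\delta_2$ for an integer $i$, then
\[
F((i-1)\delta_2)-\varepsilon_n\le\mathsf U\le F((i+2)\delta_2)+\varepsilon_n .
\]
So $|\vartheta_j-X_j|\le2\delta_2$, unless $\mathsf U$ is within $\varepsilon_n$ of one of the numbers $F(i\delta_2)$ with $|i|\le K/\delta_2$. That exception has probability $O(\varepsilon_n/\delta_2)$.

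Now insert $X_j=\vartheta_j+O(R^3)$ in \eqref{eq:out} and use \eqref{eq:hit}. We obtain $\nu\cdot(y_{k_j}-y^*)=\kappa\vartheta_j+O(R^3)$ and
\[
y_{k_j}-y^*-g^+(s_{k_j}-T_j)=\check w(T_j-)+(g^--g^+)\Big(\vartheta_j-\frac{\nu\cdot\check w(T_j-)}\kappa\Big)+O(R^3).
\]
The left side is the initial value \eqref{eq:wcheck} for the next segment, and the right side is the jump rule in \eqref{eq:W}. By induction, $\check w=\cW[\vartheta]+O(R^3)$ on every segment. Lemma \ref{lem:geom} and \eqref{eq:track} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fclt} for $\gamma>8/5$]
If $\gamma\ge2$, the error in Theorem \ref{thm:strong} is $O(a^{1-\iota})$. Part (ii) follows at once. Part (iii) follows from Theorem \ref{thm:known}(c) and the identity
\[
\kappa_j^{-1/3}\eps_j^{2/3}=\kappa_j^{-1}(\sigma_j^2a_j)^{2/3}(\beta_j/4)^{2/3}.
\]

The pathwise estimates above also apply to $z^\circ$. For it we take $N=W=0$, $\theta=t-\tin$ and $\tilde u=\phi(x^\circ)$, and $\omega$ replaces $\Lambda_\beta$ in Lemma \ref{lem:ric}. Subtracting the two expansions gives, on $I$,
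\[
\tilde y^n-\tilde y^{\circ,n}=\cW\big[(\vartheta_j-\kappa_j^{-1/3}\eps_j^{2/3}\omega)_j\big]+O(R^3).
\]
If $8/5<\gamma<2$ and $\iota$ is small, then $R^3=o(a^{1/3}b^{1/6})$. Also $\beta_j\to\infty$ and
\[
\kappa_j^{-2/3}\eps_j^{4/3}\,\frac4{\beta_j}=\kappa_j^{-5/3}\sigma_j^2a_j^{2/3}b_j^{1/3}.
\]
Part (i) now follows from \eqref{eq:largebeta}.
\end{proof}

\section{The case when $\gamma\le8/5$}

Here the error $b/a$ in Theorem \ref{thm:strong} is at least as large as the fluctuations. We therefore compare $z$ directly with $z^\circ$, so that the deterministic errors cancel. Put
\[
r_0=\eps^{1/3},\qquad \chi=a^{1/3}b^{1/6}=\sqrt{ar_0}.
\]
Then $\delta\le2\eps$, $\sqrt b=r_0\chi$ and $\chi\le K\eps$. We write $O^*(\cdot)$ for a bound that holds up to a fixed power of $L$. All bounds on random quantities in this section hold with probability tending to one. The path $\check z$ and the times $t_0,\tin$ are now those associated with $z^\circ$, so they are deterministic. Write $\Delta z=z-z^\circ$.

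We construct tight variables $G^n_1,\dots,G^n_J$ and prove by induction that, at the time $t_0$ of the $j$th segment,
\begin{equation}\label{eq:ind}
|\Delta x|\le KL\sqrt a,\qquad \Delta y=\chi\big(\cW[G^n](T_{j-1})+o_P(1)\big).
\end{equation}
Consider two paths that start in the same compact subset of a basin, with slow components differing by $O(L\chi)$. The argument for \eqref{eq:layer}, applied to their difference, gives after an elapsed time $t\le2L$
\begin{equation}\label{eq:layer2}
|\Delta x|\le K\big(e^{-ct}|\Delta x_{\mathrm{initial}}|+L\sqrt a\big).
\end{equation}
This and \eqref{eq:path} prove \eqref{eq:ind} for the first segment.

\medskip\noindent\textbf{The approach.}
Suppose that $|\Delta x|\le L^2\sqrt{a/m}$ and $|\Delta y|\le L\chi$. By \eqref{eq:track} for $z^\circ$, the difference $\Delta z$ satisfies the equations of Lemma \ref{lem:lin} with $\rho=KL^4\sqrt b$. The lemma gives
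\begin{equation}\label{eq:app2}
|\Delta x|\le KL\sqrt{a/m},\qquad |\Delta y(t)-\Phi(t,t_0)\Delta y(t_0)|\le L^5\sqrt b=o(\chi).
\end{equation}
By continuity these hold up to $\tin$, and up to slow time $T$ on the last segment. Since $\|\mathcal J\|\le K/m$ is uniformly integrable, $\Phi$ converges to the propagator along $\bar z$. Hence $\Delta y/\chi-\cW[G^n]\to0$ in probability, uniformly on the part of $I$ in this segment. Moreover
\[
\Delta y(\tin)=\chi\big(\cW[G^n](T_j-)+o_P(1)\big).
\]

\medskip\noindent\textbf{The noiseless passage.}
Let $t^\dagger$ be the first time after $\tin$ with $u^\circ=R$. Then $t^\dagger-\tin=O^*(1/r_0)$. Put $\ell=(\kappa\eps_j)^{1/3}$, and write $\mu=\ell^3(t-t^*)$. Because $v^\circ=O(R^2)$, we have $\dot u^\circ=(u^\circ)^2+\mu+O(R^3)$ on $[\tin,t^\dagger]$. The equation without the error term has the solution
\[
\bar U=-\dot F/F,\qquad F(t)=\Ai\big(-\ell(t-t^*)\big)/\Ai'(-\omega).
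\]

We use three standard properties of the Airy function.
\begin{itemize}
\item While $\mu\le-r^2/4$, we have $\bar U=-(1+o(1))\sqrt{-\mu}$.
\item Before its first zero, $F$ increases and then decreases.
\item That zero is simple, with $\dot F=-\ell$.
\end{itemize}
As long as $\bar U\le2R$, they imply $F(t')/F(t)=O^*(1)$ for $t'\le t$. They also show that $F(\tin)^2/F(t)^2$ has integral $O(1/r)$, and is smaller than every power of $a$ once $\mu\ge-r^2/4$.

The difference $D_0=u^\circ-\bar U$ solves $\dot D_0=(2\bar U+D_0)D_0+O(R^3)$, with $D_0(\tin)=o(r)$. While $\int|D_0|\le1$, variation of constants gives
\[
|D_0(t)|\le o(r)\,F(\tin)^2/F(t)^2+O^*(r_0^2).
\]
It follows that $\int_{\tin}^{t^\dagger}|D_0|=o(1)$ and $\bar U(t^\dagger)=(1+o(1))R$. Thus, uniformly for $\tin\le t'\le t\le t^\dagger$,
\begin{equation}\label{eq:Psi}
\Psi(t,t'):=\exp\int_{t'}^t2u^\circ=(1+o(1))\frac{F(t')^2}{F(t)^2},\qquad F(t^\dagger)=(1+o(1))\frac\ell R .
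\end{equation}

\medskip\noindent\textbf{The noisy passage.}
Let $\varrho=\max(R,u^\circ)$. As long as $|\Delta x|\le\varrho\le 4r_1$ and $|\Delta y|\le L\chi$, Taylor's formula and the stability of $A_0$ give
\begin{align}
d\Delta u&=\Big[2u^\circ\Delta u+\nu\cdot\Delta y+O\big((\varrho^2+|\Delta x|)|\Delta u|+\varrho|\Delta v|+\varrho|\Delta y|\big)\Big]dt+p\cdot dN^f,\label{eq:du}\\
|\Delta v(t)|&\le K\sup_{[t-L,t]}\varrho|\Delta u|+KL\sqrt a .\label{eq:dv}
\end{align}
On $[\tin,t^\dagger]$, assume provisionally that $|\Delta x|\le\chi r_0^{-9/8}$. By \eqref{eq:app2} this holds on $[\tin-L,\tin]$. Under this assumption, \eqref{eq:path} shows that $\Delta y$ changes by $O^*(r_0^{7/8}\chi)$. By \eqref{eq:dv}, $|\Delta v|\le KL\sqrt a$. Since $\chi\le Kr_0^3$, the error term in \eqref{eq:du} is then $O^*(r_0^{1/2}\chi)$. Hence
\[
\Delta u(t)=\Psi(t,\tin)\Delta u(\tin)+\int_{\tin}^t\Psi(t,t')\big(\nu\cdot\Delta y(\tin)\,dt'+p\cdot dN^f(t')\big)+O^*(r_0^{-1/2}\chi).
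\]
By \eqref{eq:N} and integration by parts, this is $O^*(\chi/r_0)$. That improves the provisional bound, which therefore holds up to $t^\dagger$.

Define
\[
G_j^n=-\frac{\eps_j}{\chi R^2}\int_{\tin}^{t^\dagger}\Psi(t^\dagger,t)\,p\cdot dN^f(t).
\]
Using \eqref{eq:Psi} and $\ell\int_{\tin}^{t^\dagger}F^2dt\to\int_0^\infty f_0^2=1$, we obtain
\begin{equation}\label{eq:shift}
\eps_j\,\Delta u(t^\dagger)/R^2=\nu\cdot\Delta y(\tin)/\kappa-\chi G_j^n+o_P(\chi).
\end{equation}

By \eqref{eq:poisson}, the increments of $N^f$ differ from those of the martingale $\sum a(k)\xi_{k+1}$ by $O(La(1+|t-t'|))$. Replacing $N^f$ by this martingale changes $G_j^n$ by $O^*(a/\chi)=o(1)$. The weights $\Psi(t^\dagger,\cdot)$ are deterministic and change by a factor $1+o(1)$ on unit intervals. Apply \eqref{eq:sums} to $p^\top\Sigma p$ on these intervals. The predictable variation is then
\[
(1+o_P(1))\,\frac{\eps_j^2a_j\sigma^2}{\chi^2\ell^4}\int_{\tin}^{t^\dagger}F^4dt\ \longrightarrow\ c_j^{(2+\gamma)/3}\kappa^{-5/3}\sigma^2\int_0^\infty f_0^4 .
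\]
The moment bounds in (A3) give the Lindeberg condition. Different folds use disjoint deterministic sets of indices. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, $(G_1^n,\dots,G_j^n)$ converges to independent Gaussians with the variances in Theorem \ref{thm:fclt}(i).

\medskip\noindent\textbf{The jump.}
Near $t^\dagger$ we have $\dot u^\circ=(1+o(1))R^2$. So there is a shift
\[
\tau=(1+o_P(1))\,\Delta u(t^\dagger)/R^2=O_P(\chi/\eps)=O_P(1)
\]
with $u^\circ(t^\dagger+\tau)=u(t^\dagger)$. Redefine $\Delta z(t)=z(t)-z^\circ(t+\tau)$, and shift $u^\circ$ and $\varrho$ likewise. Then $\Delta u(t^\dagger)=0$, $\Delta y(t^\dagger)=O_P(\chi)$, and \eqref{eq:du}, \eqref{eq:dv} remain valid. On $[t^\dagger-L,t^\dagger]$ we have $\varrho|\Delta u|=O^*(\chi)\le\sqrt a$.

From $t^\dagger$ until $\varrho=r_1$, the shifted path satisfies $\dot u^\circ=(u^\circ)^2\big(1+O(\varrho+r^2/\varrho^2)\big)$. This stage therefore lasts $O(1/R)$, and
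\[
\exp\int_{t'}^t2u^\circ\le K\frac{\varrho(t)^2}{\varrho(t')^2},\qquad \int\varrho^2\le K,\qquad \int\varrho^{-1}\le\frac K{R^2},\qquad \int\varrho^{-2}\le\frac K{R^3}.
\]
Let $S(t)=\sup_{[t^\dagger,t]}|\Delta u|/\varrho^2$. While $S\le1$ and $|\Delta y|\le L\chi$, equations \eqref{eq:N}, \eqref{eq:du} and \eqref{eq:dv} give
\[
S(t)\le K\int_{t^\dagger}^t\varrho^2S+KL\big(\sqrt a\,R^{-5/2}+\chi R^{-3}\big).
\]
Since $R\ge L^{11}r_0$, Gronwall's inequality yields $S\le L^{-20}\chi/\eps=o(1)$.

Use \eqref{eq:dv} until $\varrho=r_1$, and then \eqref{eq:layer2} until the time $t_0$ of the next segment. We get $\int|\Delta x|\,dt=o(\chi/\eps)$ over the whole interval, and $|\Delta x|\le KL\sqrt a$ at its end. Monotonicity of $\eps(t)$ gives $\int|\eps(t+\tau)-\eps(t)|\,dt=o(\eps|\tau|)$ on this interval. By \eqref{eq:path}, $\Delta y$ therefore changes by $o_P(\chi)$. This also justifies the provisional bounds on $S$ and $\Delta y$.

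It remains to undo the shift. Before the jump it moved $y^\circ$ by $\eps_j\tau(g^-+o(1))$. After the jump it moves $y^\circ$ by $\eps_j\tau(g^++o(1))$. By \eqref{eq:layer}, it then moves $x^\circ$ by $O(L\eps|\tau|)\le\sqrt a$. So the unshifted difference $y-y^\circ$ has gained
\[
(g^+-g^-)\,\eps_j\tau+o_P(\chi).
\]
By \eqref{eq:shift}, this is the jump rule in \eqref{eq:W} with kick $\chi G_j^n$. Thus \eqref{eq:ind} holds for the next segment, and the proof of Theorem \ref{thm:fclt} is complete. \qed

\section{A limit theorem for the jump point}

Theorem \ref{thm:strong} shows that the overshoot $\nu_j\cdot(y_{k_j}-y_j^*)$ does not depend, to leading order, on the earlier kicks. We illustrate this with descent in $x$ and ascent in $y$ on the function $x^4/12-x^2/2+xy$.

\begin{corollary}
Let $M_k$ be i.i.d., with mean $0$, variance $1$ and all moments finite. For $\beta>0$, consider
\[
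x_{k+1}=x_k+\frac{x_k-x_k^3/3-y_k+M_{k+1}}{\sqrt{k+1}},\qquad y_{k+1}=y_k+\frac{\beta\,x_k}{4(k+1)},
\]
started at index $n$ from $(-\sqrt3,0)$. Let $k^*$ be the first index with $x_k\ge0$. Then, as $n\to\infty$,
\[
\big(16k^*/\beta^2\big)^{1/3}\big(y_{k^*}+\tfrac23\big)\ \Longrightarrow\ \TW_\beta .
\]
\end{corollary}

\begin{proof}
We use Remark \ref{rem:local}. The reduced trajectory follows the branch $x<-1$ to the fold $(-1,-2/3)$ and jumps to $x=2$. At the fold, $p=q=\kappa=\sigma=1$ and $\nu=-1$. Also $\gamma=2$ and $\beta_1=\beta$. Theorem \ref{thm:strong} gives $(y_{k_1}+2/3)/\eps_1^{2/3}\Rightarrow\TW_\beta$. With probability tending to one, the fast time between $k_1$ and $k^*$ is bounded, so $y$ changes by $O(\eps)$. Finally, $\eps_1=(1+o_P(1))\beta/(4\sqrt{k^*})$.
\end{proof}

For $\beta=2$ the limit is the law of the largest eigenvalue of the Gaussian unitary ensemble, even if the noise is a sequence of coin tosses.

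\appendix
\section{Proof of Lemma \ref{lem:geom}}\label{app:geom}

Away from the fold, the branch is a smooth graph over $y$, the reduced vector field has Jacobian $\mathcal J$, and $A$ is uniformly Hurwitz. There all the claims follow from smooth dependence on initial conditions.

Near $z^*$, write $x=x^*+uq+v$ with $p\cdot v=0$. The implicit function theorem solves the $v$-component of $\oh=0$ by a smooth function $v=O(u^2+|y-y^*|)$. By \ref{A:fold} and the Morse lemma with parameters, the remaining equation takes the form
\[
\hat u^2+\mu_0(y)=0,\qquad \hat u=u+O(u^2+|y-y^*|),\qquad \mu_0(y^*)=0,\quad \nabla\mu_0(y^*)=\nu .
\]
The stable branch is $\hat u<0$. With $\hat u$ as the independent variable, \eqref{eq:red} becomes
\[
\frac{ds}{d\hat u}=-\frac{2\hat u}{\nabla\mu_0\cdot\og},\qquad \frac{dy}{d\hat u}=\og\,\frac{ds}{d\hat u}.
\]
This system is smooth up to $\hat u=0$, because $\kappa>0$. So $\check T$ and $\check y(\check T)$ are smooth functions of $(s',y')$.

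At a fixed $\hat u<0$, the first variations $\partial s,\partial y$ with respect to the initial data satisfy $\partial y=\check w(s)+\og\,\partial s$ and $\nabla\mu_0\cdot\partial y=0$. Letting $\hat u\uparrow0$ gives \eqref{eq:hit}.

Integrating the equation for $s$ gives $m^2=\hat u^2(1+O(|\hat u|+r^2))$. The bounds on $\check x$ and $d\check z/ds$ follow. For $m\ge r/2$, the critical eigenvalue of $A$ is real and equals $2u+O(m^2)=-2m+O(m^2)$. Its spectral projection is bounded, and $A$ is uniformly Hurwitz on the complementary subspace. This proves \eqref{eq:A}. \qed

\section{Proof of Lemma \ref{lem:ric}}\label{app:ric}

\noindent\textbf{The variables $Z^\pm$.}
The noise in \eqref{eq:ric} is additive, so solutions are defined path by path, and solutions with the same forcing do not cross. Let $U^\pm$ solve the equation with $E\equiv\pm2\delta_1$, starting from $-\infty$ at a time $\theta_0\le-1/r$. Let $\zeta^\pm$ be their explosion times. These decrease as $\theta_0\downarrow-\infty$, and we set
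\[
Z^\pm=\lim_{\theta_0\downarrow-\infty}\big(\mu(\zeta^\pm)\pm2\delta_1\big).
\]
Put $\ell=(\kappa\eps_j)^{1/3}$, $X=U^\pm/\ell$ and $\tau=(\mu\pm2\delta_1)/\ell^2$. Since $\sigma^2a_j/\ell^3=4/\beta$,
\[
dX=(X^2+\tau)\,d\tau+2\beta^{-1/2}dB .
\]
Thus $X=-\psi'/\psi$, where $\psi$ solves the linear equation $d\psi'=-\psi\,(\tau\,d\tau+2\beta^{-1/2}dB)$. Explosions of $X$ are zeros of $\psi$.

By Sturm's separation theorem, the solution vanishing at $\tau_0$ has no zero in $(\tau_0,\lambda]$ if and only if the solution vanishing at $\lambda$ has no zero in $[\tau_0,\lambda)$. In the variable $x=-\tau$, the Riccati transform of the latter is the diffusion in Theorem \ref{thm:known}(a). Letting $\tau_0\to-\infty$ shows that $Z^\pm\overset d=\ell^2\Lambda_\beta$. If $W=0$, the suitably normalized $\psi$ converges to $\Ai(-\tau)$, and $Z^\pm=\ell^2\omega$.

\medskip\noindent\textbf{The good event.}
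Put $\hat m(\theta)=\max(r,|\mu(\theta)|^{1/2})$. We require that
\begin{equation}\label{eq:good}
|W(\theta')-W(\theta)|\le\hat m(\theta)/100\quad\text{whenever }\mu(\theta)\le r^2\text{ and }|\theta'-\theta|\le100/\hat m(\theta).
\end{equation}
The region where $2^ir\le\hat m\le2^{i+1}r$ is covered by $K8^ir^3/\eps$ intervals of length $1/(2^ir)$. Each fails with probability at most $K\exp(-c8^ir^3/a)$, and $r^3/a\ge L^{30}$. Summing over $i\ge0$ shows that \eqref{eq:good} has overwhelming probability. From now on $X$ denotes any of $U,U^+,U^-$.

\medskip\noindent\textbf{Upper barrier.}
We claim that $X<-\frac14\sqrt{-\mu}$ while $\mu\le-r^2/4$. Initially $X\le-\frac12\sqrt{-\mu}$. Between the curves $-\frac12\sqrt{-\mu}$ and $-\frac14\sqrt{-\mu}$, the drift is at most $-\frac23|\mu|$.

Suppose that $X$ first reaches the upper curve at $\theta$, and put $m_0=\sqrt{-\mu(\theta)}\ge\hat m(\theta)/2$. If $X$ touched the lower curve during $[\theta-1/m_0,\theta]$, then $W$ has gained at least $m_0/4$ since the last touch. Otherwise $X$ stayed between the curves on this interval, and $W$ gained at least $2m_0/3$ on it. Both cases contradict \eqref{eq:good}.

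\medskip\noindent\textbf{Lower barrier and explosion.}
Take an interval of length at most $4\pi/r$ on which $-2r^2\le\mu\le r^2$. Let $V$ be $X$ minus the increment of $W$ from the left endpoint. By \eqref{eq:good},
\[
\dot V\ge\tfrac12V^2+\mu-r^2/100 .
\]
Hence $\dot V\ge V^2/4$ whenever $V\le-4r$. So $V$ cannot cross $-4r$ downwards, and it reaches that level within time $1/r$ from any start. This gives $X\ge-5r$ for $\theta\ge0$.

Once $\mu\ge r^2/3$, we have $\dot V\ge\frac12(V^2+r^2/4)$. This forces explosion within time $4\pi/r$. In that time $\mu$ grows by $O(\eps/r)=o(r^2)$, so $\mu(\zeta)\le r^2/2$.

\medskip\noindent\textbf{Comparison.}
Let $\mu(\theta_1)=-r^2/4$, so that $r\theta_1\ge cL^{30}$. The difference $\Delta=U^+-U$ satisfies
\[
\dot\Delta\ge(U^++U)\Delta+\delta_1 .
\]
On $[0,\theta_1]$ the barriers give $-10r\le U^++U\le-r/4$. Therefore
\[
\Delta(\theta_1)\ge-5re^{-cL^{30}}+\frac{\delta_1}{20r}>0 .
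\]
The differential inequality keeps $\Delta$ positive afterwards, so $\zeta^+\le\zeta$. The same argument applied to $U-U^-$ gives $\zeta\le\zeta^-$. Letting $\theta_0\to-\infty$ completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{AD} R. Allez and L. Dumaz. Tracy--Widom at high temperature. \emph{J. Stat. Phys.} 156 (2014).
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{BG} N. Berglund and B. Gentz. \emph{Noise-Induced Phenomena in Slow-Fast Dynamical Systems}. Springer, 2006.
\bibitem{BGK} N. Berglund, B. Gentz and C. Kuehn. From random Poincar\'e maps to stochastic mixed-mode-oscillation patterns. \emph{J. Dynam. Differential Equations} 27 (2015).
\bibitem{Borkar} V. S. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.} 29 (1997).
\bibitem{EPS} A. Edelman, P.-O. Persson and B. D. Sutton. Low-temperature random matrix theory at the soft edge. \emph{J. Math. Phys.} 55 (2014).
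\bibitem{FB} F. Z. Faizal and V. S. Borkar. Functional central limit theorem for two timescale stochastic approximation. arXiv:2306.05723.
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{HLLZ} Y. Han, X. Li, J. Liang and Z. Zhang. Decoupled functional central limit theorems for two-time-scale stochastic approximation. arXiv:2412.17070.
\bibitem{HDE} J. Hu, V. Doshi and D. Y. Eun. Central limit theorem for two-timescale stochastic approximation with Markovian noise: theory and applications. arXiv:2401.09339.
\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\bibitem{KT} V. R. Konda and J. N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Ann. Appl. Probab.} 14 (2004).
\bibitem{KS} M. Krupa and P. Szmolyan. Extending geometric singular perturbation theory to nonhyperbolic points: fold and canard points in two dimensions. \emph{SIAM J. Math. Anal.} 33 (2001).
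\bibitem{Kur} J. Kurkij\"arvi. Intrinsic fluctuations in a superconducting ring closed with a Josephson junction. \emph{Phys. Rev. B} 6 (1972).
\bibitem{LBG} D. R. Lamouri, D. Baudry and N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409.
\bibitem{MS} N. J. Miller and S. W. Shaw. Escape statistics for parameter sweeps through bifurcations. \emph{Phys. Rev. E} 85 (2012).
\bibitem{MR} E. F. Mishchenko and N. Kh. Rozov. \emph{Differential Equations with Small Parameters and Relaxation Oscillations}. Plenum, 1980.
\bibitem{MP} A. Mokkadem and M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. \emph{Ann. Appl. Probab.} 16 (2006).
\bibitem{RRV} J. A. Ram\'irez, B. Rider and B. Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24 (2011).
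\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22 (1951).
\bibitem{SA} D. Sarkar and V. Aggarwal. Nonlinear two-time-scale stochastic approximation: a sharp phase transition and how to beat it. arXiv:2606.14488.
\end{thebibliography}
\end{document}
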